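\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\ep}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\sH}{{\mathcal H}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{defin}{Definition}

\begin{document}
\title{The least favorable noise and the distance to infinite divisibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A random variable $X$ of unit variance is to be predicted from $X+Y$, where the independent noise $Y$ is chosen, subject to $\var(Y)\le\ep$, to make the mean-square error as large as possible. The error never exceeds $\ep/(1+\ep)$, and Ernst, Kagan and Rogers showed that this value is attained when $X$ is infinitely divisible. We determine how nearly it can be attained otherwise. If $X$ is at Wasserstein distance $d>0$ from the infinitely divisible laws and $\ep\le cd^2$, then every noise falls short by at least $\ep^2e^{-C/d^2}$. An example shows that, for small $d$, neither the range of $\ep$ nor the exponent can be improved, apart from the absolute constants $c$ and $C$. For each fixed $X$ we also identify the limit, possibly infinite, of the shortfall divided by $\ep^2$ as $\ep\downarrow0$. It is given by an analogue of Fisher information whose minimizers are exactly the infinitely divisible laws.
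\end{abstract}
{\bf Keywords}: Least favorable noise, infinite divisibility, stability of characterizations, Fisher information.\\\\
{\bf MSC 2020 Subject Codes}: Primary: 60E07, 60E10. Secondary: 62E10, 62B10.

\section{Introduction.}
Let $X$ be a random variable with mean zero and variance one, which we call a {\em signal}, and let $Y$ be a square-integrable noise independent of $X$. An observer who sees only $X+Y$ can predict $X$ with mean-square error
\[
m(Y)=E\{X-E[X|X+Y]\}^2 .
\]
Ernst, Kagan and Rogers \cite{EKR} asked for the least favorable noise of a given size, that is, for the $Y$ which achieves
\begin{equation}
M(\ep)=\sup\{\,m(Y):\ \var(Y)\le\ep\,\}.
\label{Mdef}
\end{equation}
The observer can always fall back on the linear predictor $(X+Y-EY)/(1+\ep)$, so the {\em gap}
\[
G(\ep)=\frac{\ep}{1+\ep}-M(\ep)=\inf_{\var(Y)\le\ep}\var E[X|X+Y]-\frac1{1+\ep}
\]
is nonnegative. Proposition 1 of \cite{EKR} solves \eqref{Mdef} for infinitely divisible $X$: the least favorable noise is the L\'evy process of $X$ run for time $\ep$, and $G\equiv0$. Our aim is to find out how much of this survives for other signals. We measure the failure of the hypothesis by
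\[
d(X)=\inf\{\,W_1(X,Z):\ Z\hbox{ integrable and infinitely divisible}\,\}.
\]
Here the Wasserstein distance $W_1(X,Z)$ is the least value of $E|X-Z|$ over all couplings, or equivalently the $L^1$ distance between the distribution functions. A signal has $0\le d(X)\le1$, with $d(X)=0$ exactly when it is infinitely divisible. Three questions arise.
\begin{description}
\item[Question 1:] For a given signal, how does $G(\ep)$ behave as $\ep\downarrow0$?
\item[Question 2:] Does distance from infinite divisibility force a gap of a definite size?
\item[Question 3:] How small can the gap be at a given distance?
\end{description}

Section \ref{S2} answers Question 1 to order $\ep^2$, with no regularity assumptions. For every signal, $G(\ep)/\ep^2\to K(X)-1$, where $K(X)\in[1,\infty]$ is an information functional which equals $1$ only for infinitely divisible $X$. When $K(X)$ is finite, there is a L\'evy process which is least favorable to within $o(\ep^2)$.

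Our main result is the answer to Questions 2 and 3. In Section \ref{S3} we prove that every signal with $d(X)\ge d>0$ satisfies
\begin{equation}
G(\ep)\ge\ep^2e^{-C_1/d^2}\qquad\hbox{for }0<\ep\le c_1d^2 .
\label{lower}
\end{equation}
In Section \ref{S4} we construct, for every sufficiently small $d$, a single signal with $d(X)\ge d$ for which
\begin{equation}
G(\ep)\le\ep^2e^{-c_2/d^2}\quad\hbox{for all }\ep>0,\qquad G(\ep)=0\quad\hbox{for all }\ep\ge C_2d^2 .
\label{upper}
\end{equation}
The four constants are positive and absolute; we do not determine their best values. Thus a distance $d$ from infinite divisibility guarantees a gap only at noise levels below a threshold of order $d^2$, and the gap which it guarantees is exponentially small in $1/d^2$.

The closest earlier result is the qualitative converse of Akyol, Viswanatha and Rose \cite[Corollary 2]{AVR}, that exact linearity at every variance ratio requires infinite divisibility. The case where linearity fails is approached numerically in \cite{ARB}, and Huang \cite{Huang} proved that the supremum in \eqref{Mdef} is attained. For Gaussian noise, Calmon, Polyanskiy and Wu \cite{CPW} showed that a nearly linear predictor forces a nearly Gaussian signal. We borrow their device of integrating an approximate differential equation for the characteristic function; here the law of the noise is arbitrary, and the estimate has to be uniform as $\ep\downarrow0$. The modulus $(\log(1/\delta))^{-1/2}$ implicit in \eqref{lower} is familiar from the stability of Cram\'er's theorem \cite{Mal}. For small noise of a {\em fixed} shape, see \cite{WV}. Informations built from differences rather than derivatives appear in \cite{Kiefer,Kagan,BJKM}, and the operator we use to define $K$ comes from Stein's method for infinitely divisible laws \cite{AH}. The one deep result we rely on is Arak's theorem \cite{Arak}, which is stated in Section \ref{S3}.

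\section{The small-noise limit.}\label{S2}
Throughout, $\phi$ is the characteristic function of $X$, $\hat g(u)=\int e^{iux}g(x)\,dx$, and $c,C$ denote positive absolute constants which may change from line to line.

Adding an independent variable to $Y$ cannot decrease $m(Y)$, so in \eqref{Mdef} it is enough to consider noises with $EY=0$ and $EY^2=\ep$. For such a noise put
\[
S=X+Y,\qquad Q=E[\,Y/\ep\,|\,S\,],\qquad R=E[\,X-Y/\ep\,|\,S\,].
\]
We have $X-E[X|S]=E[Y|S]-Y$ and $X-S/(1+\ep)=\frac{\ep}{1+\ep}(X-Y/\ep)$. Pythagoras' theorem therefore gives
\begin{equation}
\ep-m(Y)=\ep^2EQ^2,\qquad\quad \frac{\ep}{1+\ep}-m(Y)=\frac{\ep^2}{(1+\ep)^2}\,ER^2 .
\label{QR}
\end{equation}

Let $\sH$ be the space of real $C^1$ functions with bounded derivative. For a probability measure $\kappa$ on $\R$ and $h\in\sH$, write
\[
D_\kappa h(x)=\int\frac{h(x+y)-h(x)}{y}\,\kappa(dy),
\]
where the integrand is read as $h'(x)$ at $y=0$.

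\begin{defin}
For a signal $X$, let
\[
J_\kappa(X)=\sup_{h\in\sH}\bigl\{\,2E\,D_\kappa h(X)-E\,h(X)^2\,\bigr\},\qquad K(X)=\inf_\kappa J_\kappa(X),
\]
the infimum being over all probability measures on $\R$.
\end{defin}

The choice $h(x)=x$ shows that $K(X)\ge1$. When $\kappa$ is the point mass at $0$, $J_\kappa(X)$ is the Fisher information $I(X)$ in its variational form \cite{Huber}, so $K(X)\le I(X)$.

Suppose that $J_\kappa(X)<\infty$. Replacing $h$ by its multiples, we see that $h\mapsto E\,D_\kappa h(X)$ is a linear functional of norm $J_\kappa(X)^{1/2}$ on a dense subspace of $L^2$ of the law of $X$. Hence there is a square-integrable {\em score} $\rho(X)$ with
\begin{equation}
E[\rho(X)h(X)]=E\,D_\kappa h(X)\qquad\forall h\in\sH .
\label{score}
\end{equation}
Conversely, the existence of such a score makes $J_\kappa(X)$ finite. In either case $J_\kappa(X)=E\rho(X)^2$ and $E[X\rho(X)]=1$, so that
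\begin{equation}
J_\kappa(X)-1=E\{\rho(X)-X\}^2 .
\label{Jminus1}
\end{equation}

The score tells us which noise to try. Let $(Z^\kappa_t)$ be the L\'evy process, independent of $X$, with
\[
Ee^{iuZ_t^\kappa}=e^{t\psi(u)},\qquad \psi(u)=\int\frac{e^{iuy}-1-iuy}{y^2}\,\kappa(dy).
\]
It has mean zero and variance $t$ at time $t$. The operator $D_\kappa$ multiplies $e^{iux}$ by $-i\psi'(u)$, so \eqref{score} gives
\begin{equation}
E[\rho(X)e^{iuX}]=-i\psi'(u)\phi(u).
\label{scoreFT}
\end{equation}
Take $Y=Z^\kappa_\ep$, for which $E[Ye^{iuY}]=-i\ep\psi'(u)e^{\ep\psi(u)}$, and let $\Delta=\rho(X)-Y/\ep$. Then $E[\Delta e^{iuS}]=0$ for all $u$, which means that $E[\Delta|S]=0$. As in the proof of the van Trees inequality, it follows that
\[
1=E[\Delta X]=E\bigl[\Delta\,(X-E[X|S])\bigr]\le\bigl(J_\kappa(X)+1/\ep\bigr)^{1/2}\,m(Y)^{1/2},
\]
and so
\begin{equation}
m(Z_\ep^\kappa)\ge\frac{\ep}{1+J_\kappa(X)\,\ep}\qquad\forall\ep>0 .
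\label{vT}
\end{equation}
The next theorem says that, to second order, no noise does better than the best of these.

\begin{theorem}\label{thm1}
Let $X$ be any signal.
\begin{itemize}
\item[(i)] As $\ep\downarrow0$, $G(\ep)/\ep^2\to K(X)-1\in[0,\infty]$.
\item[(ii)] If $K(X)<\infty$, then $K(X)=J_\kappa(X)$ for some $\kappa$, and for all $\ep>0$
\[
\frac{\ep}{1+K(X)\,\ep}\le m(Z^\kappa_\ep)\le M(\ep)\le\frac{\ep}{1+\ep}.
\]
In particular, $G(\ep)\le(K(X)-1)\,\ep^2$.
\item[(iii)] $K(X)=1$ if and only if $X$ is infinitely divisible.
\end{itemize}
\end{theorem}

\noindent{\sc Proof.} Assertion (i) is the same as $(\ep-M(\ep))/\ep^2\to K(X)$. By \eqref{vT} this ratio never exceeds $K(X)$. Let $\ell$ be its lower limit as $\ep\downarrow0$. If $\ell=\infty$, then $K(X)=\infty$ and (i) holds. If $\ell<\infty$, we shall find $\kappa$ with $J_\kappa(X)\le\ell$, which proves (i) and, with \eqref{vT}, also (ii).

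By \eqref{QR} there are centered noises $Y_j$ with variances $\ep_j\to0$ such that $EQ_j^2\to\ell$. Define probability measures $\kappa_j(dy)=\ep_j^{-1}y^2P(Y_j\in dy)$. For $h\in\sH$ we have $E[Y_jh(X)]=0$, and therefore
\begin{equation}
E[Q_jh(S_j)]=\ep_j^{-1}E\bigl[Y_j\{h(X+Y_j)-h(X)\}\bigr]=E\,D_{\kappa_j}h(X).
\label{Qh}
\end{equation}
Also $h(S_j)\to h(X)$ in $L^2$, because $h$ is Lipschitz.

To see that $(\kappa_j)$ is tight, choose $h_r\in\sH$ with $0\le h_r'\le1$, $h_r=0$ on $[-r,r]$, and $h_r'=1$ outside $[-2r,2r]$. The quotient $(h_r(x+y)-h_r(x))/y$ is nonnegative, and is at least $1/2$ when $|x|\le r$ and $|y|\ge6r$. From \eqref{Qh} and the Cauchy--Schwarz inequality,
\[
\tfrac12P(|X|\le r)\,\limsup_j\kappa_j(|y|\ge6r)\le\bigl(\ell\,E[X^2;|X|>r]\bigr)^{1/2},
\]
and the right-hand side tends to zero as $r\to\infty$.

We may thus assume that $\kappa_j$ converges weakly to a probability measure $\kappa$. For $h\in\sH$, the function $y\mapsto\int_0^1Eh'(X+\theta y)\,d\theta$ is bounded and continuous, so $E\,D_{\kappa_j}h(X)\to E\,D_\kappa h(X)$. Letting $j\to\infty$ in
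\[
EQ_j^2\ge2E[Q_jh(S_j)]-Eh(S_j)^2
\]
gives $\ell\ge2E\,D_\kappa h(X)-Eh(X)^2$. Hence $J_\kappa(X)\le\ell$.

Finally, if $K(X)=1$, then by (ii) and \eqref{Jminus1} some $\kappa$ has score $\rho(X)=X$. Equation \eqref{scoreFT} becomes $\phi'=\psi'\phi$, so $\phi=e^\psi$ and $X$ is infinitely divisible. Conversely, an infinitely divisible signal has $G\equiv0$ by \cite[Proposition 1]{EKR}, and then $K(X)=1$ by (i).

\hfill$\square$

\medskip
A standardized Poisson signal has $K(X)=1$ and $I(X)=\infty$. At the other extreme, {\em every bounded signal has $K(X)=I(X)$.} Indeed, let $b$ be the top of the support, and let $h\in\sH$ vanish on $(-\infty,b]$ and be positive on $(b,\infty)$. If $\kappa$ charges $(0,\infty)$, then $E\,D_\kappa h(X)>0=Eh(X)^2$, so $J_\kappa(X)=\infty$. The negative half-line is excluded in the same way. For a bounded signal with finite Fisher information, then, Gaussian noise is least favorable to within $o(\ep^2)$.

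\section{Does distance from infinite divisibility force a gap?}\label{S3}
Theorem \ref{thm1} does not say how large $K(X)-1$ is, nor how small $\ep$ must be before a gap appears. To settle both points, we shall show that if a noise $Y$ leaves only a small gap, then $X$ is close to a sum of about $1/\ep$ independent copies of $Y$. Such a sum is in turn close to an infinitely divisible law. We need three standard tools.
\begin{enumerate}
\item {\em Arak's theorem} \cite{Arak}. There is an absolute constant $C$ such that, for every $n$ and every sum $A$ of $n$ IID real random variables, some infinitely divisible $Z$ satisfies
\begin{equation}
\sup_x|P(A\le x)-P(Z\le x)|\le Cn^{-2/3}.
\label{arak}
\end{equation}
\item {\em Carlson's inequality.} A compactly supported Lipschitz function $b$ is the Fourier transform of an integrable function $g$, and
\begin{equation}
\|g\|_1^2\le\|b\|_2\,\|b'\|_2 .
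\label{carlson}
\end{equation}
This follows from Cauchy--Schwarz with the weight $\lambda+x^2/\lambda$, optimized over $\lambda>0$, and Plancherel's theorem.
\item {\em Jackson's kernel.} The function
\begin{equation}
\nu(x)=\frac3{8\pi}\Bigl(\frac{\sin(x/4)}{x/4}\Bigr)^4
\label{jackson}
\end{equation}
is a symmetric probability density with variance $12$, and $\hat\nu$ vanishes outside $(-1,1)$.
\end{enumerate}
Our first task is to convert \eqref{arak} into a Wasserstein bound which uses no moment beyond the second.

\begin{proposition}\label{prop1}
If $\xi_1,\dots,\xi_n$ are IID with finite variance $v$, then $d(\xi_1+\dots+\xi_n)\le C\sqrt v$, where $C$ depends neither on $n$ nor on the law of $\xi_1$.
\end{proposition}

\noindent{\sc Proof.} By translation and scaling we may take $E\xi_1=0$ and $v=1/n$. The sum is then within distance $1$ of a constant, so we may assume that $n$ exceeds any given absolute constant.

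We first remove the large summands. Let $p=P(|\xi_1|>1)\le1/n$. Represent $\xi_1$ as $(1-B)U+BV_1$, where $B\sim B(1,p)$, $U$ has the law of $\xi_1$ given $|\xi_1|\le1$, and $V_1,V_2,\dots$ have the law of $\xi_1$ given $|\xi_1|>1$, all independently. (If $p=0$, take $V_i=0$.) Then $EU^2\le2/n$ and $pE|V_1|\le1/n$. Independently of $U$ and the $V_i$, couple $B$ with a Poisson variable $B'$ of mean $p$ so that
\[
E|B-B'|=2(e^{-p}-1+p)\le p^2 .
\]
The variable $\zeta=U+V_1+\dots+V_{B'}$ satisfies
\[
nE|\xi_1-\zeta|\le n\bigl(pE|U|+p^2E|V_1|\bigr)\le3n^{-1/2}.
\]
A sum of $n$ independent copies of $\zeta$ consists of $A=\sum_{i=1}^n(U_i-EU)$, a constant, and an integrable compound Poisson variable independent of $A$. It therefore suffices to show that $d(A)\le Cn^{-1/2}$. Since $|U_i-EU|\le2$, $\var(A)\le2$, and $e^x\le1+x+2x^2$ on $[-2,2]$, we have
\begin{equation}
Ee^{\pm A}\le e^4 .
\label{expA}
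\end{equation}

Put $\beta=n^{-2/3}$ and $L=\log n$, and take $Z$ from \eqref{arak}. By \eqref{arak} and \eqref{expA}, $P(|Z|>L)\le C\beta$. Write $Z=Z_1$ for a L\'evy process $(Z_t)$, and let $(Z_t')$ be an independent copy. A jump of $(Z_t)_{t\le1}$ of modulus greater than $4L$ almost surely forces $\sup_{t\le1}|Z_t-Z_t'|>2L$. By L\'evy's maximal inequality, the probability of this is at most
\[
2P(|Z_1-Z_1'|>2L)\le4P(|Z|>L)\le C\beta .
\]
Deleting these jumps leaves an infinitely divisible $Z^\circ$, with L\'evy measure carried by $[-4L,4L]$, such that
\begin{equation}
\sup_x|P(A\le x)-P(Z^\circ\le x)|\le C\beta,\qquad P(|Z^\circ|>L)\le C\beta\le\tfrac18 .
\label{trunc}
\end{equation}

Let $\tau^2=\var(Z^\circ)$. Using $1-\cos x\ge x^2/3$ for $|x|\le1$ in the L\'evy--Khinchin formula, we get
\[
\exp\Bigl(-\frac{\tau^2}{48L^2}\Bigr)\ge\bigl|Ee^{iZ^\circ/(4L)}\bigr|\ge\tfrac78\cos\tfrac14-\tfrac18\ge\tfrac12 ,
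\]
so $\tau\le6L$. Chebyshev's inequality and \eqref{trunc} give $|EZ^\circ|\le L+2\tau$. For $k\ge3$, the $k$th cumulant of $Z^\circ$ has modulus at most $(4L)^{k-2}\tau^2$. Hence $E(Z^\circ)^8\le CL^8$, while $EA^8\le C$ by \eqref{expA}. Combining these moment bounds with \eqref{trunc},
\[
W_1(A,Z^\circ)\le C\int\min\{\beta,\,L^8x^{-8}\}\,dx\le CL\beta^{7/8}=Cn^{-7/12}\log n\le Cn^{-1/2}.
\]

\hfill$\square$

\begin{theorem}\label{thm2}
There are absolute constants $c_1,C_1>0$ such that every signal $X$ with $d=d(X)>0$ satisfies
\[
G(\ep)\ge\ep^2e^{-C_1/d^2}\qquad\hbox{for }0<\ep\le c_1d^2 .
\]
In particular, $K(X)\ge1+e^{-C_1/d^2}$.
\end{theorem}

\noindent{\sc Proof.} Suppose that $1\le T\le\ep^{-1/2}$. Let $Y$ be any centered noise of variance $\ep$, let $\eta$ be its characteristic function, and put $\delta=(ER^2)^{1/2}$. Since $ER=0$ and $ES^2\le2$,
\begin{equation}
\bigl|\phi'(u)\eta(u)-\ep^{-1}\phi(u)\eta'(u)\bigr|=\bigl|E[R(e^{iuS}-1)]\bigr|\le\sqrt2\,\delta|u| .
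\label{ode}
\end{equation}
For $|u|\le T$ we have $|\eta(u)-1|\le\ep u^2/2\le1/2$ and $|\eta'(u)|\le\ep|u|$. On this interval we may therefore define powers of $\eta$ by the principal logarithm, which satisfies $|\log\eta(u)|\le\ep u^2$.

Let $n=\lceil1/\ep\rceil$ and $\theta=n-1/\ep\in[0,1)$. On $[-T,T]$ we have the identity
\begin{equation}
\phi-\eta^n=\phi\,g_1+\eta^ng_2,\qquad g_1=1-\eta^\theta,\quad g_2=\phi\,\eta^{-1/\ep}-1 .
\label{split}
\end{equation}
Both $g_j$ vanish at $0$. Their derivatives are $g_1'=-\theta\eta^{\theta-1}\eta'$ and $g_2'=\eta^{-1-1/\ep}(\phi'\eta-\ep^{-1}\phi\eta')$, so by \eqref{ode}
\[
|g_j'(u)|\le a_j|u|,\qquad\hbox{where } a_1=2\ep,\quad a_2=3\delta e^{T^2}.
\]

Define $b_j(u)=g_j(u)\hat\nu(u/T)/u$ for $0<|u|<T$, and $b_j(u)=0$ otherwise. We have $|g_j(u)|\le a_ju^2/2$, $|\hat\nu|\le1$, $|\hat\nu'|\le\sqrt{12}$ and $\hat\nu(\pm1)=0$. Thus $b_j$ is Lipschitz on $\R$, with $|b_j|\le a_jT/2$ and $|b_j'|\le4a_j$. By \eqref{carlson}, it is the Fourier transform of a function with $L^1$ norm at most $2a_jT$.

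Now let $\Sigma$ be a sum of $n$ independent copies of $Y$, and let $N$ be an independent variable with density $\nu$. Let $H$ be the distribution function of $X+N/T$ minus that of $\Sigma+N/T$. Then $H$ is integrable, and by \eqref{split}, for $u\ne0$,
\[
\hat H(u)=\frac iu\bigl(\phi(u)-\eta(u)^n\bigr)\hat\nu(u/T)=i\phi(u)b_1(u)+i\eta(u)^nb_2(u).
\]
Convolution with a probability measure does not increase the $L^1$ norm, so $\|H\|_1\le2(a_1+a_2)T$. As $\ep T\le1/T$, it follows that
\[
W_1(X,\Sigma)\le\frac{2E|N|}T+\|H\|_1\le\frac{11}T+6\delta Te^{T^2}.
\]
Proposition \ref{prop1} gives $d(\Sigma)\le C\sqrt\ep\le C/T$. Hence there is an absolute constant $C_0\ge1$ such that
\begin{equation}
d\le C_0\Bigl(\frac1T+\delta Te^{T^2}\Bigr)\qquad\hbox{whenever }1\le T\le\ep^{-1/2}.
\label{key}
\end{equation}

Take $T=2C_0/d\ge2$, which is permitted if $\ep\le d^2/(4C_0^2)$. Then \eqref{key} gives $\delta\ge T^{-2}e^{-T^2}\ge e^{-2T^2}$. This holds for every $Y$, so by \eqref{QR}
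\[
G(\ep)\ge\tfrac14\ep^2e^{-4T^2}\ge\ep^2e^{-5T^2}.
\]
We may therefore take $c_1=1/(4C_0^2)$ and $C_1=20C_0^2$. The bound on $K(X)$ follows from Theorem \ref{thm1}(i).

\hfill$\square$

\section{An example.}\label{S4}
The proof of Theorem \ref{thm2} looks wasteful in two places: it ignores frequencies beyond $\ep^{-1/2}$, and it pays a factor $e^{T^2}$ for integrating \eqref{ode}. We now show that both losses are real. The idea is that \eqref{ode} loses control of $\phi$ on passing through a region where $\phi$ is very small, and says nothing on an interval where $\eta$ vanishes. We can hide the failure of infinite divisibility on the far side of such a region.

\subsection{A family of band-limited densities.}
Let $\nu$ be the density \eqref{jackson}. Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For $s\ge5$, define continuous, real, even functions $v_s$, $w_s$ and $p_s$ by
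\[
v_s=\sum_{k\ge1}\frac{s^k}{k!}\,\nu^{*k},\qquad \hat w_s=\chi^s,\qquad p_s=e^{-s}(v_s+w_s).
\]
Thus $p_s$ is a compound Poisson law in which the atom at zero has been replaced by the signed function $e^{-s}w_s$. At every frequency either $\chi=1$ or $\hat\nu=0$, so
\begin{equation}
\hat p_s=e^{-s}\bigl(e^{s\hat\nu}-1+\chi^s\bigr)=\omega^s,\qquad\hbox{where }\omega=\chi\,e^{\hat\nu-1}\ge0 .
\label{omega}
\end{equation}

We check that $p_s$ is positive for large $s$. Put $q(x)=(1+|x|)^{-4}$. The derivatives of $\chi^s$ up to order four are bounded by $Cs^4$, so $|w_s|\le Cs^4q$. On the other hand, $\nu\ge c$ on $[-1,1]$, and
\[
\int_{x-1}^{x+1}\nu(y)\,dy\ge c\,q(x)\int_{x-1}^{x+1}\sin^4(y/4)\,dy\ge c\,q(x).
\]
Hence there is an absolute $a>0$ with $\nu*\nu\ge a^2q$ and $\nu*q\ge aq$. By induction $\nu^{*k}\ge a^kq$ for $k\ge2$, and so $v_s\ge(e^{as}-1-as)q$. There is consequently an absolute $s_0\ge5$ such that
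\begin{equation}
|w_s|\le e^{-as/2}\,v_s\le\tfrac12v_s\qquad\forall s\ge s_0 .
\label{wsmall}
\end{equation}
For these $s$, \eqref{omega} and \eqref{wsmall} show that $p_s$ is a positive probability density with mean zero and variance $12s$.

\subsection{The signal.}
For $t\ge s_0$, put
\begin{equation}
f(x)=p_t(x)\,(1+\cos2\pi x),
\label{fdef}
\end{equation}
so that $\hat f(u)=\omega(u)^t+\frac12\omega(u-2\pi)^t+\frac12\omega(u+2\pi)^t$. The three terms have disjoint supports, and
\begin{equation}
\hat f=\omega^t\ \hbox{ on }[-3,3],\qquad \hat f(2\pi)=\tfrac12,\qquad \hat f(4\pi)=0 .
\label{fhat}
\end{equation}
In particular, $f$ is a smooth symmetric probability density with variance $\sigma^2=12t$. Let $X_0$ have density $f$. Our signal is $X=X_0/\sigma$.

\begin{theorem}\label{thm3}
There are absolute constants $d_0,c_2,C_2>0$ with the following property. For every $d\in(0,d_0]$ there is a signal $X$, with a smooth symmetric density, such that
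\begin{itemize}
\item[(i)] $d(X)\ge d$;
\item[(ii)] $G(\ep)=0$ for all $\ep\ge C_2d^2$;
\item[(iii)] $K(X)\le1+e^{-c_2/d^2}$, and hence $G(\ep)\le\ep^2e^{-c_2/d^2}$ for all $\ep>0$.
\end{itemize}
\end{theorem}

\noindent{\sc Proof.} We use the signal above, with $t$ determined by $400\sqrt{12t}=1/d$. If $d_0$ is small enough, then $t\ge s_0$.

(i) Let $Z$ be infinitely divisible, with characteristic function $\phi_Z$. Since $1-\cos2x\le4(1-\cos x)$, the L\'evy--Khinchin formula gives $|\phi_Z(2u)|\ge|\phi_Z(u)|^4$. If $W_1(X_0,Z)\le1/400$, then $|\phi_Z(u)-\hat f(u)|\le|u|/400$, and \eqref{fhat} yields
\[
0.04>\frac{4\pi}{400}\ge|\phi_Z(4\pi)|\ge\Bigl(\frac12-\frac{2\pi}{400}\Bigr)^4>0.05,
\]
which is absurd. So $d(X)=d(X_0)/\sigma\ge1/(400\sigma)=d$.

(ii) Suppose that $s=\ep t\ge s_0$, and let $Y_0$ have density $p_s$ and be independent of $X_0$. Then
\[
E\bigl[(sX_0-tY_0)e^{iu(X_0+Y_0)}\bigr]=-i\bigl(s\hat f'(u)\hat p_s(u)-t\hat f(u)\hat p_s'(u)\bigr).
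\]
The right-hand side vanishes for $|u|<3$, because there $\hat f=\omega^t$ and $\hat p_s=\omega^s$. It also vanishes for $|u|>2$, because there $\hat p_s=0$. Hence the noise $Y=Y_0/\sigma$, which has variance $\ep$, has $R=0$. By \eqref{QR} it is least favorable, and $G(\ep)=0$. This covers all $\ep\ge s_0/t$, and $s_0/t$ is an absolute multiple of $d^2$.

(iii) Here we use a noise whose jumps are periods of the factor $1+\cos2\pi x$ in \eqref{fdef}. By Poisson summation,
\[
\sum_{k\in\Z}\nu(k)e^{iuk}=\sum_{j\in\Z}\hat\nu(u+2\pi j),
\]
which equals $\hat\nu(u)$ on $[-3,3]$. In particular $\sum_kk\nu(k)=0$ and $\sum_kk^2\nu(k)=12$. We claim that
\begin{equation}
t\sum_{k\in\Z}k\,\nu(k)\,p_t(x-k)=e^{-t}\,x\,v_t(x).
\label{rec}
\end{equation}
Both sides are continuous and integrable. Since $\omega$ is supported in $[-2,2]$, the Fourier transform of the left-hand side is $-it\hat\nu'\omega^t$. That of the right-hand side is $-it\hat\nu'e^{t(\hat\nu-1)}$. The two agree, because $\chi=1$ on the support of $\hat\nu'$.

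Multiplying \eqref{rec} by $1+\cos2\pi x$, we obtain
\begin{equation}
t\sum_{k\in\Z}k\,\nu(k)\,f(x-k)=\rho_0(x)f(x),\qquad \rho_0(x)=\frac{x\,v_t(x)}{v_t(x)+w_t(x)} .
\label{rec2}
\end{equation}
By \eqref{wsmall}, $|\rho_0(x)-x|\le2e^{-at/2}|x|$.

Let $\kappa$ be the probability measure with mass $k^2\nu(k)/12$ at $k/\sigma$, for $k\in\Z$. Given $h\in\sH$, integrate \eqref{rec2} against $h(x/\sigma)/\sigma$. The sum converges absolutely, since $h$ grows at most linearly. Using $\sum_kk\nu(k)=0$ and $\sigma^2=12t$, we find
\[
E\Bigl[\frac{\rho_0(X_0)}\sigma\,h(X)\Bigr]=\frac t\sigma\sum_{k\in\Z}k\,\nu(k)\,E\bigl[h(X+k/\sigma)-h(X)\bigr]=E\,D_\kappa h(X).
\]
So $\rho_0(X_0)/\sigma$ is a score in the sense of \eqref{score}, and \eqref{Jminus1} gives
\[
K(X)-1\le\sigma^{-2}E\{\rho_0(X_0)-X_0\}^2\le4e^{-at}.
\]
As $t$ is an absolute multiple of $1/d^2$, this is at most $e^{-c_2/d^2}$ for suitable $c_2$ and $d_0$. The bound on $G$ now comes from Theorem \ref{thm1}(ii).

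\hfill$\square$

\subsection{Two features of the example.}
The least favorable noises found in part (ii) are of a different kind from those in Section 3 of \cite{EKR}, which are convolution powers of the signal. Our $X$ is not a sum of $k$ IID variables for any $k\ge5$, although $G(1/k)=0$ for all $k\le t/s_0$. Indeed, a characteristic function $\eta$ with $\eta^k=\hat f$ would have $|\eta(2\pi)|^2=2^{-2/k}>3/4$ and $\eta(4\pi)=0$. This contradicts the inequality $1-|\eta(2u)|^2\le4(1-|\eta(u)|^2)$.

The example also has a discrete version. Let $X_0$ take the value $j/4$ with probability $f(j/4)/4$, for $j\in\Z$. By Poisson summation its characteristic function agrees with $\hat f$ on $[-4\pi,4\pi]$, so \eqref{fhat} is unchanged. Moreover \eqref{rec2} holds pointwise, so it may be summed over the lattice instead of integrated. Conclusions (i)--(iii) therefore hold for this signal too. Thus Theorem \ref{thm2} cannot be improved, beyond its constants, even for lattice-valued signals.

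\begin{thebibliography}{99}
\bibitem{ARB} E. Akyol, K. Rose and T. Ba\c{s}ar. Optimal zero-delay jamming over an additive noise channel. {\em IEEE Trans. Inform. Theory} 61, no. 8 (2015). See also arXiv:1303.3049.

\bibitem{AVR} E. Akyol, K. Viswanatha and K. Rose. On conditions for linearity of optimal estimation. {\em IEEE Trans. Inform. Theory} 58 (2012). arXiv:1104.1217.

\bibitem{Arak} T. V. Arak. On the convergence rate in Kolmogorov's uniform limit theorem, I, II. {\em Theory Probab. Appl.} 26 (1981).

\bibitem{AH} B. Arras and C. Houdr\'e. {\em On Stein's Method for Infinitely Divisible Laws with Finite First Moment.} Springer, 2019.

\bibitem{BJKM} A. D. Barbour, O. Johnson, I. Kontoyiannis and M. Madiman. Compound Poisson approximation via information functionals. {\em Electron. J. Probab.} 15 (2010).

\bibitem{CPW} F. P. Calmon, Y. Polyanskiy and Y. Wu. Strong data processing inequalities for input constrained additive noise channels. {\em IEEE Trans. Inform. Theory} 64 (2018).

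\bibitem{EKR} P. A. Ernst, A. M. Kagan and L. C. G. Rogers. The least favorable noise. {\em Electron. Commun. Probab.} 27 (2022). arXiv:2103.09794.

\bibitem{Huang} D. Huang. The existence of the least favorable noise. arXiv:2303.09023 (2023).

\bibitem{Huber} P. J. Huber. {\em Robust Statistics.} Wiley, 1981.

\bibitem{Kagan} A. Kagan. A discrete version of the Stam inequality and a characterization of the Poisson distribution. {\em J. Statist. Plann. Inference} 92 (2001).

\bibitem{Kiefer} J. Kiefer. On minimum variance estimators. {\em Ann. Math. Statist.} 23 (1952).

\bibitem{Mal} S. G. Maloshevskii. Sharpness of an estimate of N. A. Sapogov on the stability problem of Cram\'er's theorem. {\em Theory Probab. Appl.} 13 (1968).

\bibitem{WV} Y. Wu and S. Verd\'u. MMSE dimension. {\em IEEE Trans. Inform. Theory} 57 (2011).
\end{thebibliography}

\end{document}
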